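# Tolerance Saves Communication: Optimal Rates for Federated Learning Beyond Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning beyond consensus lets each local model differ from the global model by a squared distance of at most $\gamma$. Bedi et al. (2022) bound the stationarity error of their method for this problem by $O(1/T)$ plus terms that do not vanish, and the tolerance $\gamma$ only worsens their bound. We show that tolerance reduces communication. For non-convex $L$-smooth losses with gradients bounded by $G$, we compute feasible approximate KKT points at a rate in which $L$ is replaced by $\min\{L,G/\sqrt\gamma\}$. Once $\sqrt\gamma>G/L$, the number of rounds is independent of $L$ and falls below the best consensus rates at the same initial gap. A lower bound for zero-respecting methods with unlimited local work shows that this dependence is optimal. We also replace the heterogeneity and step-size terms in the guarantee for the global model by $\min\{L^2\gamma,G^2\}$, and show that even exact solutions can incur this error.

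## 1 Introduction

In federated learning (FL), $N$ devices with private data cooperate through a server to minimize $F(z)=\frac1N\sum_{i=1}^N f_i(z)$. One model rarely suits every device. Bedi et al. (2022) therefore give device $i$ its own model $x_i$, tied to the global model $z$ by a tolerance $\gamma_i$:

$$\min_{z,x_1,\dots,x_N\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\|x_i-z\|^2\le\gamma_i\quad\forall i.\tag{1}$$

Their main theorem states that their primal-dual method FedBC satisfies

$$\frac1T\sum_t\mathbb E\|\nabla F(z^t)\|^2=O\Big(\frac{B_0}T\Big)+O(\epsilon)+O(\delta^2)+O(\alpha)+O\Big(\frac1{NT}\sum_i\gamma_i\Big).\tag{2}$$

Here $B_0$ depends on the initialization, $\epsilon$ is the accuracy of the local solver, $\delta$ measures heterogeneity, and $\alpha$ is the dual step size. The bound does not tend to zero, it does not show that the iterates solve (1), and it counts tolerance purely as a cost. This leads to our question:

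*Does relaxing consensus reduce the communication needed to reach a stationary point, and by how much?*

Suppose that $f_i$ is $L_i$-smooth and its gradient is bounded by $G_i$. The answer is governed by the *effective smoothness*

$$\ell_i=\min\{L_i,\ G_i/\sqrt{\gamma_i}\},\qquad\bar\ell=\frac1N\sum_i\ell_i.$$

**Contributions.** Let $S$ devices be sampled per round, and let $\Delta$ be the initial gap in (1).

**(1)** We introduce FedProfile, whose iterates are feasible. Their squared KKT residual is $O(\frac NS\bar\ell\Delta/T+\epsilon)$ and their complementarity error is $O(\frac NS\Delta/T)$ (Theorem 4.3). The resulting bound for the global model implies (2).

**(2)** With relaxed complementarity, a variance-reduced method has squared residual $O((1+\sqrt N/S)\,\ell_{\rm rms}\Delta/T+\epsilon)$, where $\ell_{\rm rms}$ is the quadratic mean of the $\ell_i$ (Theorem 4.4). With common constants, this matches the best consensus rate for small tolerances and improves on it by a factor of order $L\sqrt\gamma/G$ for large ones.

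**(3)** Both rates are minimax optimal among zero-respecting methods, for every $N$ and $S$, over the classes defined by the corresponding averages (Theorem 4.5, Corollary 4.6). The error that remains at the global model is also sharp (Proposition 4.7).

**Related Works.** Under consensus, FedDyn (Acar et al., 2021) and FedDR (Tran-Dinh et al., 2021) remove the heterogeneity error and have rate $\frac NSL\Delta/T$. Variance reduction gives $(1+\sqrt N/S)L\Delta/T$ (Li et al., 2021; Tyurin and Richtárik, 2023; Jiang et al., 2025). Jiang et al. also replace $L$ by Hessian similarity constants, which are of order $L$ in the worst case. Peng et al. (2026) prove that the factor $\sqrt N$ is necessary for incremental gradient oracles.

Proximity constraints in multi-agent optimization appear in Koppel et al. (2017). For non-convex FL with pairwise constraints, Erickson and Johansson (2025) prove an $O(1/T)$ rate without a heterogeneity assumption. To our knowledge, this and all other earlier non-convex guarantees under proximity constraints grow at least linearly with $L$, whatever the tolerances.

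The closest result in spirit is due to Hanzely et al. (2020). For strongly convex losses coupled by a quadratic penalty of weight $\lambda$, they show that communication is governed by $\min\{L,\lambda\}$; see also Yu et al. (2024). In (1), the losses are non-convex and the coupling is a hard constraint with unknown multipliers.

## 2 Problem Formulation

Let $N\ge2$, $\gamma_i>0$ and $r_i=\sqrt{\gamma_i}$. We write $B(c,r)$ for a closed ball and $\lesssim$ for inequality up to an absolute constant. A method starts at a feasible point $(z^0,x_1^0,\dots,x_N^0)$, for example $x_i^0=z^0$. Its gap $\Delta$ is $\frac1N\sum_if_i(x_i^0)$ minus the infimum of (1).

Every device uploads once in an initial round. This round can be replaced by $O(\frac NS\log N)$ sampled rounds in expectation. In each later round $t$, the server contacts a fresh, uniformly random set $\mathcal S_t$ of $S$ devices.

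For a feasible point and multipliers $\lambda_i\ge0$, define

$$\mathcal R=\Big\|\frac1N\sum_i\nabla f_i(x_i)\Big\|+\frac1N\sum_i\big\|\nabla f_i(x_i)+2\lambda_i(x_i-z)\big\|,$$

$$\mathcal C=\frac1N\sum_i\lambda_i\big(\gamma_i-\|x_i-z\|^2\big).$$

The KKT conditions of (1) are equivalent to $\mathcal R=\mathcal C=0$. Feasibility gives $\|\nabla f_i(x_i)-\nabla f_i(z)\|\le\min\{L_ir_i,2G_i\}$, so $\mathcal R$ also controls the quantity in (2):

$$\|\nabla F(z)\|\le\mathcal R+2\omega,\qquad\omega:=\frac1N\sum_i\min\{L_ir_i,G_i\}.\tag{3}$$

**Interpretation of $\ell_i$.** The boundary of $B(z,r_i)$ has curvature $1/r_i$, and $x_i$ presses against it with force at most $G_i$. Tangential motion of $z$ therefore meets curvature at most $G_i/r_i$. Radial motion can still meet curvature $L_i$: for increasing $f_i$ on the line, $\min_{|x-z|\le r_i}f_i(x)=f_i(z-r_i)$. Thus the constraint does not smooth the problem. It does confine the stiffness of each device to one direction, and a function of one variable can be sent to the server as a table of scalars.

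## 3 FedProfile: Federated Learning with Radial Profiles

**Local oracle.** Given a smooth $\varphi$, a closed convex set $W$, a start $y^0\in W$ and an accuracy $\xi$, the oracle returns $y\in W$ and a vector $\nu$ in the normal cone of $W$ at $y$ such that

$$\varphi(y)\le\varphi(y^0),\qquad\|\nabla\varphi(y)+\nu\|\le\xi.\tag{4}$$

We implement it by projected gradient descent (Lemma A.1). No global minimization is needed.

At a feasible *anchor* $(\bar z,\bar x)$, a device builds a surrogate $M:\mathbb R^d\to\mathbb R$ with a slope map $g$. It also keeps a decoder $z\mapsto(x(z),\lambda(z))$. To describe them, we drop the index $i$ and set $\xi=\min\{\sqrt\epsilon,G\}$.

**Small tolerance ($\ell=L$).** Apply the oracle to $f$ on $B(\bar z,r)$ from $\bar x$, and write $\nu=2\lambda(y-\bar z)$, with $\lambda=0$ if $\nu=0$. Set

$$M(z)=f(y)+\langle\nabla f(y),z-\bar z\rangle+L\|z-\bar z\|^2,$$

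with $g=\nabla M$, $x(z)=y+z-\bar z$ and $\lambda(z)=\lambda$.

**Large tolerance ($\ell=G/r<L$).** Define

$$m=\frac{\bar x+\bar z}2,\qquad a(z)=\frac{3r}4-\frac{\|z-m\|^2}r,\qquad\varphi(x)=f(x)+\ell\|x-\bar x\|^2.$$

Then $\bar a:=a(\bar z)\in[r/2,3r/4]$, and

$$r-a(z)-\|z-m\|=\big(\|z-m\|-r/2\big)^2/r\ge0.\tag{5}$$

Hence every point of $B(m,a(z))$ is feasible for $z$. The device tabulates its loss against the radius of this ball in three steps.

1. Choose a grid $r/4=a_0<\dots<a_K=r$ that contains $\bar a$ and whose cells $I$ satisfy
$$\frac\xi{4L}\le|I|\le\frac{\xi+\ell\operatorname{dist}(\bar a,I)}L.\tag{6}$$

2. For each $k$, apply the oracle to $\varphi$ on $B(m,a_k)$ from $m+a_k(\bar x-m)/\bar a$. Write the output as $y_k=m+a_kv_k$ and $\nu=\mu_kv_k$, where $\mu_k\ge0$ and $\mu_k=0$ unless $\|v_k\|=1$. Put
$$c_k=\varphi(y_k),\quad s_k=\langle\nabla\varphi(y_k),v_k\rangle,\quad q_k(a)=c_k+s_k(a-a_k)+2L(a-a_k)^2.$$

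3. While there are adjacent indices $j,k$ with $c_j>q_k(a_j)$, recompute node $j$ by starting the oracle from $m+a_jv_k$.

The *radial profile* $h$ and the surrogate are

$$h(a)=\begin{cases}\min\{q_k(a),q_{k+1}(a)\},&a\in[a_k,a_{k+1}],\\ c_0+s_0(a-a_0),&a<a_0,\end{cases}\qquad M(z)=h(a(z))+100\ell\|z-\bar z\|^2.$$

Step 3 ensures that $h$ is well defined and continuous, with $h(a_k)=c_k$.

To decode $z$, let $a=a(z)$.

- If $a\ge a_0$, let $k$ be the index of $a$ when $a$ is a node. Otherwise let $k$ be the first index attaining the minimum on the cell of $a$. Set $h'(a)=q_k'(a)$, $x(z)=m+av_k$ and $\lambda(z)=\mu_k/(2r)$.
- If $a<a_0$, set $h'(a)=s_0$, $x(z)=z$ and $\lambda(z)=0$.

In both cases, $g(z)=h'(a)\nabla a(z)+200\ell(z-\bar z)$. The device uploads only $m$ and the scalars $(a_k,c_k,s_k)$.

> **Algorithm 1 (FedProfile).** Each device uploads a surrogate anchored at $(z^0,x_i^0)$. For $t=1,\dots,T$:
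>
> 1. Starting at $z^{t-1}$, the server descends on $\frac1N\sum_iM_i$ along $-\bar g=-\frac1N\sum_ig_i$, with backtracking, until $\|\bar g\|^2\le\epsilon$. The result is $z^t$.
> 2. Define $(x_i^t,\lambda_i^t)=(x_i(z^t),\lambda_i(z^t))$ for every $i$.
> 3. Each device in $\mathcal S_t$ receives $z^t$, computes $x_i^t$, and replaces its surrogate by one anchored at $(z^t,x_i^t)$.

Unsampled devices do no work.

**A variance-reduced alternative.** Fix $\theta\in[0,1]$. Let $\kappa_i=\min\{L_i,2G_i/(\theta r_i)\}$, read as $L_i$ when $\theta=0$, and let $\kappa^2=\frac1N\sum_i\kappa_i^2$. Device $i$ keeps a state $w_i\in W_i$ and uses a function $\Psi_i$, chosen as follows.

- If $\kappa_i=L_i$, let $W_i=B(0,r_i)$, $w_i^0=0$ and $\Psi_i(z,w)=f_i(z+w)$.
- Otherwise, let $W_i=\mathbb R^d$, $w_i^0=z^0$ and $\Psi_i(z,w)=f_i(w)+\frac{\kappa_i}2\big(\|w-z\|-(1-\theta)r_i\big)_+^2$.

Put $A=8(1+\sqrt N/S)\kappa$, $\tau_i=A\kappa_i^2/\kappa^2$ and $g_i^t=\nabla_z\Psi_i(z^t,w_i^t)$.

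> **Algorithm 2.** Each device uploads $u_i^0=g_i^0$. For $t=1,\dots,T$:
>
> 1. The server sets $z^t=z^{t-1}-\frac1{AN}\sum_iu_i^{t-1}$.
> 2. Define $w_i^t$ as the oracle output for $\Psi_i(z^t,\cdot)+\tau_i\|\cdot-w_i^{t-1}\|^2$ on $W_i$, started at $w_i^{t-1}$ with accuracy $\sqrt\epsilon$.
> 3. Each device in $\mathcal S_t$ downloads the global models it has missed, computes its states up to time $t$, and uploads $u_i^t=g_i^{t-1}+\frac NS(g_i^t-g_i^{t-1})$. For all other devices, $u_i^t=u_i^{t-1}$.

Appendix C specifies how $(x_i^t,\lambda_i^t)$ is read off from $w_i^t$. Either algorithm produces a single output by stopping at a uniformly random $t$, after which each device computes $x_i^t$ at its next download.

**Connection to Existing Approaches.** The outer loop of Algorithm 1 is incremental majorization-minimization (Mairal, 2015). Inner approximation by balls appears in Auslender et al. (2010), and coordination through a value function is classical primal decomposition (Geoffrion, 1970). The new ingredient is a finite profile whose KKT error is controlled by $\ell$ instead of $L$.

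Algorithm 2 uses an estimator of the type in Tyurin and Richtárik (2023) and the descent inequality of Li et al. (2021). Its penalty is a version, with a flat region, of the one in Dinh et al. (2020). States defined for unsampled devices recall the virtual iterates of Pillutla et al. (2022).

## 4 Convergence Analysis

**Assumption 4.1.** Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^d$ with $L_i>0$, and $\Delta<\infty$.

**Assumption 4.2.** $\|\nabla f_i(x)\|\le G_i$ for all $x$, where $G_i\in(0,\infty]$.

The value $G_i=\infty$ is allowed, so the second assumption is needed only for the speed-up. Bedi et al. assume that $\|a\nabla f_i(x)-b\nabla f_j(x)\|\le\delta$ for all $a,b$ in their dual interval $[\lambda_{\min},\lambda_{\max}]$. Comparing the two extreme values of $a$ gives $G_i\le2\delta/(\lambda_{\max}-\lambda_{\min})$. They state their assumptions on a compact domain. We work on $\mathbb R^d$, where their unprojected primal updates take place.

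**Theorem 4.3.** *Under Assumptions 4.1–4.2, the iterates of Algorithm 1 are feasible for (1), and*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_t^2\lesssim\frac NS\cdot\frac{\bar\ell\Delta}T+\epsilon,\qquad\frac1T\sum_{t=1}^T\mathbb E\,\mathcal C_t\le\frac{5N\Delta}{ST},\tag{7}$$

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(z^t)\|^2\lesssim\frac NS\cdot\frac{\bar\ell\Delta}T+\epsilon+\omega^2.\tag{8}$$

*An upload consists of one vector and one scalar if $\ell_i=L_i$. Otherwise it consists of one vector and $O\big(\frac{L_i}{\ell_i}\log(2+G_i/\sqrt\epsilon)\big)$ scalars.*

The proof is in Appendix B. Decreasing $\epsilon$ costs no rounds. The number of scalars does not depend on $d$, so in high dimension the total traffic falls by the same factor as the number of rounds.

To compare with (2), take $x_i^0=z^0$. The constant there is $B_0=F(z^0)-\inf F+\frac1N\sum_iG^2/(2L_i)$, where $G$ is a common gradient bound. Since $f_i(x_i)\ge f_i(z)-Gr_i$,

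$$\Delta\le F(z^0)-\inf F+\frac1N\sum_iGr_i\le B_0+\frac1{2N}\sum_iL_i\gamma_i.$$

Treat $N$, $S$, $L_i$ and the dual interval as constants, as (2) does. Then $\omega=O(\delta)$, so (8) implies (2) without the term $O(\alpha)$. Moreover, $\omega$ vanishes with the tolerances however heterogeneous the devices are.

The gap $\Delta$ depends on the tolerances. For nonnegative losses, however, it is at most $F(z^0)$, so the coefficient $\bar\ell\Delta$ in (7) tends to zero as the tolerances grow, provided the $G_i$ are finite.

**Theorem 4.4.** *Under Assumptions 4.1–4.2 with $x_i^0=z^0$, the iterates of Algorithm 2 are feasible. They satisfy $\lambda_i^t=0$ unless $\|x_i^t-z^t\|\ge(1-\theta)r_i$, and*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_t^2\lesssim\Big(1+\frac{\sqrt N}S\Big)\frac{\kappa\Delta}T+\epsilon.$$

*The same bound plus $\omega^2$ holds for $\frac1T\sum_t\mathbb E\|\nabla F(z^t)\|^2$.*

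For $\theta=1/2$ we have $\kappa_i\le4\ell_i$. Driving the complementarity error to zero by letting $\theta\to0$ would bring back $L_i$. The profiles of Algorithm 1 avoid this loss.

We next bound what is possible. A method is *zero-respecting* if it obeys the following rules.

- Every party initially knows the coordinates in the supports of the initial points.
- A device may at any time evaluate $f_i$ and $\nabla f_i$ at any number of points supported on coordinates it knows. It then learns the supports of the gradients.
- In a round, the contacted devices learn the server's coordinates, compute, and pass all their coordinates to the server.
- The output $z$ is supported on the server's coordinates.

Randomization and messages of any size are allowed. Both of our algorithms are zero-respecting.

**Theorem 4.5 (Lower bound).** *Fix $L,G,\gamma,\Delta>0$ and an integer $1\le k\le N/2$, and let $\ell=\min\{L,G/\sqrt\gamma\}$. For every sufficiently large $T$ there is an instance with $\gamma_i=\gamma$ and gap at most $\Delta$, in which $2k$ losses have constants $(L,G)$ and the others are zero, such that the following holds. If a zero-respecting method runs for $T$ rounds and outputs a feasible point with nonnegative multipliers, then*

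$$\mathbb E\,\mathcal R^2\gtrsim\max\Big\{\frac kN,\frac1S\Big\}\frac{\ell\Delta}T.$$

*If $\Delta\ge2k\ell\gamma/N$, the instance can be chosen with $x_i^0=z^0$.*

The lower bound does not require complementarity. It equals the usual $L$-dependent bound when $\gamma\le(G/L)^2$, so bounded gradients alone do not produce the speed-up.

**Corollary 4.6 (Minimax rates).** *Let $\gamma_i=\gamma$ and $\ell=\min\{L,G/\sqrt\gamma\}$. For sufficiently small $\zeta$, consider the minimax number of rounds that zero-respecting methods need to reach a feasible point with $\mathbb E\mathcal R^2\le\zeta^2$.*

*(i) Suppose the arithmetic means of the $L_i$ and $G_i$ are at most $L$ and $G$. The number is $\Theta\big(\frac NS\ell\Delta/\zeta^2\big)$, even if we also require $\mathbb E\,\mathcal C\le\zeta^2/\ell$.*

*(ii) Suppose their quadratic means are at most $L$ and $G$, that $x_i^0=z^0$, and that $\Delta\ge\ell\gamma$. The number is $\Theta\big((1+\frac{\sqrt N}S)\ell\Delta/\zeta^2\big)$, even if we also require $\lambda_i=0$ whenever $\|x_i-z\|<\sqrt\gamma/2$.*

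The term $\omega^2$ in (8) is a property of problem (1), and no method that solves (1) can remove it.

**Proposition 4.7.** *For even $N$ and any common $L,G,\gamma>0$, there is a convex instance whose only KKT point has $\|\nabla F(z)\|=\omega/8$.*

Finally, our residuals certify the local models.

**Corollary 4.8 (Local performance).** *At every feasible point with $\lambda_i\ge0$,*

$$\frac1N\sum_i\max_{x\in B(z,r_i)}\langle\nabla f_i(x_i),x_i-x\rangle\le2\,\mathcal R\max_ir_i+\mathcal C.$$

Thus (7) bounds the first-order improvement that the devices could still make within their tolerances.

## 5 Conclusions

Relaxing consensus replaces $L$ by $\min\{L,G/\sqrt\gamma\}$ in the round complexity of non-convex FL. The price is a gradient of order $\min\{L\sqrt\gamma,G\}$ at the global model. Both quantities are sharp.

Some questions remain. We use exact local values and gradients, and our lower bound covers zero-respecting methods. If all devices must have the same constants, it matches Theorem 4.3 only for $S=\Omega(N)$ and Theorem 4.4 only for $S=\Omega(\sqrt N)$. Algorithm 2 also needs the missed downloads. We do not know whether its sampling factor can be combined with the $O(1/T)$ complementarity of Algorithm 1 while keeping the rate independent of $L$.

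# Appendix

## A Preliminary Results

**Lemma A.1.** *Let $\varphi$ be $L_\varphi$-smooth and bounded below on $W$. Projected gradient descent attains (4) in finitely many steps. Every step except the last lowers $\varphi$ by at least $\xi^2/(8L_\varphi)$.*

*Proof.* The step $y^+=\Pi_W(y-\nabla\varphi(y)/L_\varphi)$ lowers $\varphi$ by at least $\frac{L_\varphi}2\|y^+-y\|^2$. The vector $\nu=L_\varphi(y-y^+)-\nabla\varphi(y)$ is normal to $W$ at $y^+$, and $\|\nabla\varphi(y^+)+\nu\|\le2L_\varphi\|y^+-y\|$. Stop after the first step of length at most $\xi/(2L_\varphi)$. ∎

For a large tolerance, $\varphi=f+\ell\|\cdot-\bar x\|^2$ is $3L$-smooth. On $B(m,r)$ we have $\|x-\bar x\|\le3r/2$, and hence $\|\nabla\varphi\|\le4G$. From (4) and smoothness we obtain

$$|s_k|\le4G,\qquad\mu_k\le5G,\qquad|s_k+\mu_k|\le\xi,\tag{9}$$

$$\varphi(m+av_k)\le q_k(a)-\tfrac L2(a-a_k)^2\quad\text{for all }a.\tag{10}$$

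**Lemma A.2.** *For a large tolerance, a grid satisfying (6) exists with $K\lesssim\frac L\ell\log(2+G/\sqrt\epsilon)$. The profile is built with $O(KLGr/\xi^2)$ evaluations of $f$ and $\nabla f$.*

*Proof.* The point $\bar a$ splits $[r/4,r]$ into two intervals, each of some length $\Lambda\in[r/4,r/2]$. Let

$$d_j=\frac\xi\ell\big((1+\ell/L)^j-1\big),\qquad\text{so that}\qquad d_{j+1}-d_j=\frac{\xi+\ell d_j}L.$$

On each side, take the least $J$ with $d_J\ge\Lambda$. Place nodes at distances $d_j\Lambda/d_J$ from $\bar a$, for $0\le j\le J$.

The upper bound in (6) holds because $\Lambda/d_J\le1$. If $J\ge2$, then $d_J\le3d_{J-1}<3\Lambda$, so each cell has length at least $\xi/(3L)$. If $J=1$, the only cell has length $\Lambda\ge r/4>G/(4L)\ge\xi/(4L)$. Finally, $J\le1+\frac{2L}\ell\log(1+G/\xi)$.

By (10) and (6), each restart in step 3 lowers the value at its node by at least $\xi^2/(32L)$. Each non-final oracle step lowers it by at least $\xi^2/(24L)$. The value at a node never increases, and it can fall by at most $8Gr$ in total. This proves termination and the stated count. ∎

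The next lemma is the core of the analysis. The amount by which a surrogate overestimates the decoded loss controls all KKT errors, with constant $\ell$.

**Lemma A.3.** *In both regimes, $M(\bar z)\le f(\bar x)$. For any $z$, write $x=x(z)$, $\lambda=\lambda(z)$ and $\Gamma=M(z)-f(x)$. Then $\|x-z\|\le r$, $\Gamma\ge0$, and*

$$\|g(z)-\nabla f(x)\|+\|\nabla f(x)+2\lambda(x-z)\|\lesssim\sqrt{\ell\Gamma}+\xi,\tag{11}$$

$$\lambda\big(r^2-\|x-z\|^2\big)\le5\Gamma.\tag{12}$$

*Proof.* Put $D=\|z-\bar z\|$.

**Small tolerance.** We have $M(\bar z)=f(y)\le f(\bar x)$. Since $x-z=y-\bar z$, the point is feasible and the left side of (12) is zero. Smoothness gives $\Gamma\ge LD^2/2$. The two terms in (11) are at most $3LD$ and $\xi+LD$.

For a large tolerance, the node $\bar a$ is initialized at $\bar x$ and its value never increases. Hence $M(\bar z)=h(\bar a)\le\varphi(\bar x)=f(\bar x)$. Put $\rho=\|z-m\|$ and $a=a(z)$.

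**Large tolerance, $a<a_0$.** Here $\rho>r/\sqrt2$ and $D\ge\rho-r/2$. It follows that $\rho\le4D$, $r\le5D$ and $G=\ell r\le5\ell D$. Since $a_0-a\le\rho^2/r$, (9) gives

$$h(a)\ge c_0-64\ell D^2.\tag{13}$$

Moreover,

$$c_0\ge f(y_0)\ge f(z)-G(\rho+r/4)\ge f(z)-27\ell D^2.$$

As $x=z$, we conclude that $\Gamma\ge9\ell D^2$. Also $\lambda=0$, $\|\nabla f(x)\|\le5\ell D$ and $\|g(z)\|\le8G\rho/r+200\ell D\le232\ell D$. These give (11) and (12).

**Large tolerance, $a\ge a_0$.** Now $x=m+av_k$ is feasible by (5). Put $E=D+\|x-\bar x\|$. By (10),

$$\Gamma\ge\ell\|x-\bar x\|^2+100\ell D^2\ge\ell E^2/2.\tag{14}$$

Since $\rho\le r/\sqrt2$, we have $\|\nabla a(z)\|\le\sqrt2$ and $|a-\bar a|\le D(\rho+r/2)/r\le2D$. The grid condition (6) then gives $L|a-a_k|\le\xi+2\ell D$. Using (4), (9) and $\nabla f(x)=\nabla\varphi(x)-2\ell(x-\bar x)$, we obtain

$$\|\nabla f(x)+\mu_kv_k\|\le4\xi+6\ell E,\qquad|h'(a)+\mu_k|\le5\xi+8\ell E.\tag{15}$$

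If $\mu_k=0$, then $\lambda=0$, and (14) and (15) prove the claim.

Suppose that $\mu_k>0$, so that $\|v_k\|=1$. Let

$$w=(x-m)+(z-m)=(x-\bar x)+(z-\bar z),\qquad\|w\|\le E.$$

Since $\|x-m\|=a$ and $\|z-m\|=\rho$, we have $|a-\rho|\le E$. The identities

$$a-\rho=\Big(\frac r2-\rho\Big)\Big(\frac32+\frac\rho r\Big),\qquad a-\frac r2=\Big(\frac r2-\rho\Big)\Big(\frac12+\frac\rho r\Big)$$

show that $|a-r/2|\le E$ as well. Now $x-z=2av_k-w$ and $\nabla a(z)=2(av_k-w)/r$. Therefore

$$\|(x-z)-rv_k\|\le3E,\qquad\|\nabla a(z)-v_k\|\le4E/r.$$

Because $\mu_k/r\le5\ell$, the first inequality gives $\|2\lambda(x-z)-\mu_kv_k\|\le15\ell E$. The second, with (15), shows that

$$g(z)+\mu_kv_k=(h'(a)+\mu_k)\nabla a(z)-\mu_k(\nabla a(z)-v_k)+200\ell(z-\bar z)$$

has norm $\lesssim\xi+\ell E$. Combining these bounds with (14) and (15) proves (11).

Finally, the parallelogram law and $\rho^2=3r^2/4-ra$ give

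$$\|x-z\|^2=2a^2+2\rho^2-\|w\|^2=r^2+2(a-r/2)^2-\|w\|^2\ge r^2-E^2.$$

Since $\lambda\le5\ell/2$, (12) follows from (14). ∎

**Lemma A.4.** *Step 1 of Algorithm 1 terminates and does not increase $\bar M=\frac1N\sum_iM_i$.*

*Proof.* The function $h(a)-2La^2$ is concave on $(-\infty,a_0]$. It is also concave on each cell, where it is a minimum of two affine functions. Near a node $a_k$ we have $h\le q_k$, with equality at $a_k$, so the slope cannot jump upward there. Hence $h(a)-2La^2$ is concave on $(-\infty,r]$.

The selected slope $h'(a)$ lies between the one-sided derivatives of $h$. Consequently,

$$h(a')\le h(a)+h'(a)(a'-a)+2L(a'-a)^2\qquad(a,a'\le3r/4).$$

The slopes $h'$ are bounded and $a(\cdot)$ is quadratic. So on each bounded set, $\bar g$ is bounded and there is a constant $C$ with

$$\bar M(z')\le\bar M(z)+\langle\bar g(z),z'-z\rangle+C\|z'-z\|^2.$$

Every $M_i$ is continuous and coercive, by (13) for a large tolerance and directly for a small one.

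Backtracking selects the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ for which the step $-\eta\bar g$ lowers $\bar M$ by at least $\frac\eta2\|\bar g\|^2$. All iterates and trial points stay in a bounded set, so $\eta\ge\min\{1,1/(4C)\}$. While $\|\bar g\|^2>\epsilon$, each step therefore lowers $\bar M$ by a fixed positive amount. Since $\bar M$ is bounded below, the descent terminates. ∎

## B Proofs of Theorem 4.3 and Corollary 4.8

**Proof of Theorem 4.3.** Feasibility follows from Lemma A.3, and the upload size from Lemma A.2. Let $M_i^t$ be the surrogates used to compute $z^t$, and put

$$\Phi_t=\frac1N\sum_iM_i^t(z^t),\qquad\Gamma_i^t=M_i^t(z^t)-f_i(x_i^t),\qquad\bar\Gamma_t=\frac1N\sum_i\Gamma_i^t.$$

By Lemmas A.3 and A.4, $\Phi_1\le\frac1N\sum_if_i(x_i^0)$, and every $\Phi_t$ is at least the infimum of (1).

A sampled device satisfies $M_i^{t+1}(z^t)\le f_i(x_i^t)=M_i^t(z^t)-\Gamma_i^t$. The other surrogates are unchanged. Thus

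$$\Phi_{t+1}\le\Phi_t-\frac1N\sum_{i\in\mathcal S_t}\Gamma_i^t.$$

All the $\Gamma_i^t$ are determined before $\mathcal S_t$ is drawn. Taking expectations and summing gives

$$\sum_{t=1}^T\mathbb E\,\bar\Gamma_t\le\frac NS\Delta.\tag{16}$$

The server's stopping rule, (11) and Cauchy–Schwarz yield

$$\mathcal R_t\lesssim\sqrt\epsilon+\frac1N\sum_i\sqrt{\ell_i\Gamma_i^t}\le\sqrt\epsilon+\sqrt{\bar\ell\,\bar\Gamma_t}.$$

By (12), $\mathcal C_t\le5\bar\Gamma_t$. Now (16) proves (7), and (3) gives (8). ∎

**Proof of Corollary 4.8.** Let $e_i=\nabla f_i(x_i)+2\lambda_i(x_i-z)$. For $x\in B(z,r_i)$,

$$\langle\nabla f_i(x_i),x_i-x\rangle=\langle e_i,x_i-x\rangle+2\lambda_i\langle x_i-z,x-x_i\rangle\le2r_i\|e_i\|+\lambda_i\big(\gamma_i-\|x_i-z\|^2\big).$$

The inequality uses convexity of $\|\cdot-z\|^2$. Averaging over $i$ proves the claim. ∎

## C Proof of Theorem 4.4

Bars denote averages over devices. Let $p=S/N$ and $\Psi^t=\frac1N\sum_i\Psi_i(z^t,w_i^t)$. Sums over $t$ run from $0$ to $T$, with one extra iteration used only in the analysis. For both types of device,

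$$\|\nabla_z\Psi_i(z,w)-\nabla_z\Psi_i(z',w')\|\le\kappa_i\big(\|z-z'\|+\|w-w'\|\big).\tag{17}$$

For the penalized type, suppose that $\|w-z\|=r_i+s$ with $s>0$. The penalty is then at least $\kappa_i\theta r_is=2G_is$, so $\Psi_i(z,w)\ge f_i(\Pi_{B(z,r_i)}w)$. Hence $\Psi^t$ is always at least the infimum of (1). Also $\Psi^0=F(z^0)$.

**Estimation error.** Put $e_i^t=u_i^t-g_i^t$, $d_i^t=g_i^{t+1}-g_i^t$ and $b_i^t=d_i^t/p-e_i^t$. These are determined before $\mathcal S_{t+1}$ is drawn. Let $I_i$ be the indicator of $i\in\mathcal S_{t+1}$, and let $\mathbb E_t$ average over this draw. Then

$$e_i^{t+1}=(1-p)e_i^t+(I_i-p)b_i^t.$$

By Young's inequality,

$$\mathbb E_t\|e_i^{t+1}\|^2=\frac{(1-p)^2}p\|d_i^t\|^2+(1-p)\|e_i^t-d_i^t\|^2\le\Big(1-\frac p2\Big)\|e_i^t\|^2+\frac3p\|d_i^t\|^2.$$

Since $e_i^0=0$, summing gives

$$\sum_t\mathbb E\|e_i^t\|^2\le\frac6{p^2}\sum_t\mathbb E\|d_i^t\|^2,\qquad\sum_t\mathbb E\|b_i^t\|^2\le\frac{14}{p^2}\sum_t\mathbb E\|d_i^t\|^2.$$

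For sampling without replacement,

$$\mathbb E_t\Big\|\sum_i(I_i-p)b_i^t\Big\|^2=\frac{p(N-S)}{N-1}\sum_i\|b_i^t-\bar b^t\|^2\le p\sum_i\|b_i^t\|^2.$$

Thus $\mathbb E_t\|\bar e^{t+1}\|^2\le(1-p)\|\bar e^t\|^2+\frac p{N^2}\sum_i\|b_i^t\|^2$.

Write $Z_t=\|z^{t+1}-z^t\|^2$ and $Y_t=\frac1N\sum_i\tau_i\|w_i^{t+1}-w_i^t\|^2$. Sum the last recursion, and use (17) and $A^2\ge64N\kappa^2/S^2$. This gives

$$\frac1{2A}\sum_t\mathbb E\|\bar e^t\|^2\le\frac7{AS^2}\sum_{t,i}\mathbb E\|d_i^t\|^2\le\frac14\sum_t\mathbb E[AZ_t+Y_t].\tag{18}$$

**Descent.** The average of the $\Psi_i$ is $\kappa$-smooth in $z$. We also have $2\langle\bar g^t,\bar u^t\rangle=\|\bar g^t\|^2+\|\bar u^t\|^2-\|\bar e^t\|^2$. Together with the first inequality in (4), these give

$$\Psi^{t+1}\le\Psi^t-\frac{\|\bar g^t\|^2}{2A}-\frac{A-\kappa}2Z_t+\frac{\|\bar e^t\|^2}{2A}-Y_t.$$

Summing, and using (18) and $\kappa\le A/2$, we obtain

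$$\sum_t\mathbb E\Big[\frac{\|\bar g^t\|^2}{2A}+\frac34Y_t\Big]\le\Delta.\tag{19}$$

**Decoding.** Let $\nu_i^t$ be the normal vector returned with $w_i^t$. By (4),

$$\|\nabla_w\Psi_i(z^t,w_i^t)+\nu_i^t\|\le\rho_i^t:=\sqrt\epsilon+2\tau_i\|w_i^t-w_i^{t-1}\|.$$

We suppress $t$ and distinguish three cases.

- If $\kappa_i=L_i$, set $x_i=z+w_i$ and write $\nu_i=2\lambda_iw_i$, with $\lambda_i=0$ if $\nu_i=0$. Here $g_i=\nabla f_i(x_i)$.
- If $\kappa_i<L_i$ and $\|w_i-z\|\le r_i$, set $x_i=w_i$ and write $g_i=-2\lambda_i(x_i-z)$, with $\lambda_i=0$ if $g_i=0$. Here $\nu_i=0$ and $\nabla_w\Psi_i=\nabla f_i(x_i)-g_i$.
- Otherwise, set $x_i=z$ and $\lambda_i=0$. Here $\|g_i\|\ge2G_i$ and $\|\nabla f_i(w_i)-g_i\|\le\rho_i$. Hence $G_i\le\rho_i$ and $\|g_i\|\le2\rho_i$.

In every case $x_i$ is feasible, $\lambda_i\ge0$, and $\lambda_i=0$ unless $\|x_i-z\|\ge(1-\theta)r_i$. Moreover,

$$\|\nabla f_i(x_i)+2\lambda_i(x_i-z)\|\le\rho_i,\qquad\|\nabla f_i(x_i)-g_i\|\le3\rho_i.$$

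Since $\frac1N\sum_i\tau_i=A$, Cauchy–Schwarz gives

$$\mathcal R_t\le\|\bar g^t\|+4\sqrt\epsilon+8\sqrt{AY_{t-1}}.$$

The theorem follows from (19) and (3). ∎

## D Proofs of the Lower Bounds

We use links of the form introduced by Carmon et al. (2020), split by parity as in Arjevani and Shamir (2015) and Patel et al. (2022). The gradient of that chain can be as large as the square root of its length, which is too large for Assumption 4.2 when $\Delta$ is large. We therefore divide the chain into blocks whose weights sum to at most one.

**Lemma D.1.** *There is an absolute constant $C_0\ge1$ such that, for every $n$, there are $H_0,H_1:\mathbb R^{n^2}\to\mathbb R$ with the following properties for $\pi\in\{0,1\}$.*

*(a) Everywhere, $|H_\pi|\le C_0n^2$, $\|\nabla H_\pi\|\le C_0\sqrt n$, $\|\nabla^2H_\pi\|\le C_0$ and $0\le\partial_jH_\pi\le C_0$.*

*(b) If $y$ is supported on the first $J$ coordinates, then $\nabla H_\pi(y)$ is supported on the first $J+1$. It is supported on the first $J$ unless $J+1\equiv\pi\pmod2$.*

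*(c) If $z_{n^2}=0$, there are $j$ and $\pi$ such that $\partial_jH_\pi(y)\ge\frac12$ whenever $\|y-z\|_\infty\le1$.*

*Proof.* Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\psi\ge0$ whose derivative has compact support and equals $1$ on $[-3,3]$. Let

$$Q(s,t)=\sigma(s)\psi(t)-\sigma(-s)\psi(-t).$$

The function $Q$ and its first two derivatives are bounded. Both partial derivatives are nonnegative, and $\nabla Q(0,t)=0$. Also $\partial_tQ(s,t)=1$ when $|s|\ge1$ and $|t|\le3$.

Use the convention $y_0=1$. For $b=1,\dots,n$ and $s\in[0,1]^n$, define

$$P_b^\pi(y)=\sum_{\substack{(b-1)n<j\le bn\\ j\equiv\pi\ (\mathrm{mod}\ 2)}}Q(y_{j-1},y_j),\qquad V_\pi(s,y)=\sum_{b=1}^nP_b^\pi(y)\,(1-s_b)\prod_{c<b}s_c.$$

Links of the same parity use disjoint coordinates. The weights in $V_\pi$ are nonnegative and sum to at most one. So there is an absolute constant $C_1\ge\max\{1,\|\sigma'\|_\infty,\|\sigma''\|_\infty\}$ with

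$$|V_\pi|\le C_1n,\qquad\|\nabla_yV_\pi\|\le C_1\sqrt n,\qquad0\le\partial_{y_j}V_\pi\le C_1,\qquad\|\nabla_y^2V_\pi\|\le C_1.$$

Since $V_\pi$ is affine in each $s_b$, a derivative in $s_b$ is a difference of two values. Therefore

$$|\partial_{s_b}V_\pi|\le2C_1n,\qquad|\partial_{s_b}\partial_{s_c}V_\pi|\le4C_1n,\qquad\|\partial_{s_b}\nabla_yV_\pi\|\le2C_1\sqrt n.$$

Let $R=4C_1^2n$, and define

$$s_b(y)=\sigma\Big(\frac{|y_{bn}|-3}R\Big),\qquad\chi(t)=\int_0^t\sigma(|v|)\,\sigma(R+6-|v|)\,dv,$$

$$H_\pi(y)=V_\pi(s(y),y)+\sum_{b=1}^n\chi(y_{bn}).$$

*Proof of (a).* We have $|\chi|\le R+6$, $0\le\chi'\le1$ and $|\chi''|\le2C_1$. Also $\chi'(t)=1$ for $1\le|t|\le R+5$.

The gate $s_b$ contributes at most $2C_1n\cdot C_1/R=\frac12$ in absolute value to $\partial_{bn}H_\pi$. It contributes only when $3\le|y_{bn}|\le R+3$, where $\chi'=1$. So the joint contribution of $s_b$ and $\chi$ lies in $[0,\frac32]$, and

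$$\partial_{bn}H_\pi(y)\ge\tfrac12\quad\text{if }1\le|y_{bn}|\le R+5.\tag{20}$$

Only $n$ coordinates receive such contributions. This proves the bounds on the value and the gradient.

Besides $\nabla_y^2V_\pi$ and the diagonal terms $\chi''$, the Hessian consists of three parts:

- an $n\times n$ block with entries $(\partial_{s_b}\partial_{s_c}V_\pi)s_b's_c'=O(1/n)$;
- diagonal entries $(\partial_{s_b}V_\pi)s_b''=O(1/n)$;
- a matrix with $n$ nonzero rows $s_b'\,\partial_{s_b}\nabla_yV_\pi$, each of norm $O(1/\sqrt n)$, together with its transpose.

Each part has Frobenius norm $O(1)$.

*Proof of (b).* If $y_j=0$, then the gates, $\chi$ and the link $Q(y_j,y_{j+1})$ contribute nothing to $\partial_jH_\pi$. The link $Q(y_{j-1},y_j)$ contributes only if $y_{j-1}\ne0$ and $j\equiv\pi$.

*Proof of (c).* If $2\le|z_{bn}|\le R+4$ for some $b$, apply (20). Otherwise, let $b$ be the first block with $|z_{bn}|<2$. Then $|z_{cn}|>R+4$ for all $c<b$. So $s_c(y)=1$ for $c<b$ and $s_b(y)=0$, and block $b$ has weight one.

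Let $j$ be the first index in this block with $|z_j|<2$. Then $|y_{j-1}|\ge1$ and $|y_j|\le3$. For $\pi\equiv j$, the link $Q(y_{j-1},y_j)$ contributes $1$ to $\partial_jH_\pi(y)$, and the remaining contributions have a nonnegative sum. ∎

**Proof of Theorem 4.5.** Let $r=\sqrt\gamma$ and $q=\min\{1,kS/N\}$. Set

$$n=\Big\lceil\sqrt{2(1+qT)}\Big\rceil,\qquad\eta=\frac1{8C_0n}\sqrt{\frac{N\ell\Delta}k},\qquad\beta=\frac{8C_0\eta}\ell.$$

Take $T$ large enough that $qT\ge1$ and $C_0\eta\sqrt n\le\ell r/4$. This is possible because $\eta\sqrt n\to0$.

*The instance.* Write $x=(u,y)\in\mathbb R\times\mathbb R^{n^2}$. For each $\pi\in\{0,1\}$, give $k$ devices the loss

$$f_i(u,y)=(-1)^\pi\frac{\ell r}2u-\eta\beta H_\pi(y/\beta),$$

and give the other devices the zero loss. By Lemma D.1(a), the smoothness constant is at most $C_0\eta/\beta=\ell/8\le L$. The gradient norm is at most $\ell r\le G$.

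Start at $z^0=0$, with $x_i^0=(-(-1)^\pi r,0)$ on the $2k$ active devices and $x_i^0=0$ on the others. This point minimizes the sum of the linear terms over the feasible set. The gap is therefore at most $\frac{2k}N\cdot2\eta\beta C_0n^2=\Delta/2$. Starting at $x_i^0=z^0$ instead adds $k\ell\gamma/N$, which is at most $\Delta/2$ under the stated condition.

*Progress is slow.* Let $J$ be the largest index of a $y$-coordinate known to the server, initially $0$. By Lemma D.1(b), a device can know coordinate $J+1$ only if its parity is that of $J+1$, and no device can know a later coordinate. So a round increases $J$ by at most one, and only if one of $k$ specified devices is contacted. In a sampled round this has probability at most $q$.

Counting the initial round, $\mathbb EJ\le1+qT\le n^2/2$ at the end. By Markov's inequality, the last coordinate of the output $z$ is zero with probability at least $\frac12$.

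*The residual is then large.* Call an active device *accurate* if $\|\nabla f_i(x_i)+2\lambda_i(x_i-z)\|\le\eta$. For such a device, the $u$-coordinate of this vector and feasibility give

$$2\lambda_ir\ge\ell r/2-\eta\ge\ell r/4.$$

Hence every $y$-coordinate of $x_i-z$ has absolute value at most $(C_0\eta+\eta)\cdot4/\ell\le\beta$.

Apply Lemma D.1(c) to the $y$-part of $z/\beta$, obtaining $j$ and $\pi$. Every accurate device of parity $\pi$ has $\partial_{y_j}f_i(x_i)\le-\eta/2$. By Lemma D.1(a), every device has $\partial_{y_j}f_i(x_i)\le0$.

If at least $k/2$ devices of parity $\pi$ are accurate, the first term of $\mathcal R$ is at least $k\eta/(4N)$. If not, the second term is at least $k\eta/(2N)$. Since $n^2\le16qT$,

$$\mathbb E\,\mathcal R^2\ge\frac12\Big(\frac{k\eta}{4N}\Big)^2\gtrsim\frac{k\ell\Delta}{NqT}=\max\Big\{\frac kN,\frac1S\Big\}\frac{\ell\Delta}T.\qquad∎$$

**Proof of Corollary 4.6.** In (i), $\bar\ell\le\ell$. In (ii), $\theta=\frac12$ gives $\kappa\le4\ell$. The upper bounds follow from Theorems 4.3 and 4.4, with $\epsilon$ a small multiple of $\zeta^2$ and a uniformly random stopping time.

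For the lower bounds, we apply Theorem 4.5 and assign arbitrarily small constants to the zero losses. For (i), take $k=1$ with constants $(NL/4,NG/4)$. For (ii), the choice $k=1$ with constants $(\sqrt NL/2,\sqrt NG/2)$ gives the term $\sqrt N/S$. The choice $k=\lfloor N/2\rfloor$ with constants $(L,G)$ gives the term $1$. Both choices in (ii) admit the start $x_i^0=z^0$ because $\Delta\ge\ell\gamma$. ∎

**Proof of Proposition 4.7.** Let $d=1$, $r=\sqrt\gamma$ and $\ell=\min\{L,G/r\}$, so that $\omega=\ell r$. Define a convex function $F$ by

$$F'(x)=\frac\ell4\max\big\{-r,\ \min\{x+r/2,\ r/2\}\big\}.$$

Let $f_i(x)=F(x)\pm\ell rx/2$, with each sign on half of the devices. These losses are $L$-smooth, and each $f_i'$ has a constant sign with $\ell r/4\le|f_i'|\le G$.

At a KKT point, every multiplier is therefore positive, and $x_i=z\mp r$. The remaining condition is

$$F'(z-r)+F'(z+r)=0.$$

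Its left side is nondecreasing and equals $\ell z/4$ for $|z|\le r/2$. So $z=0$ is its only solution, and $F'(0)=\ell r/8=\omega/8$. ∎
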